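# A Sharp Threshold for the Likelihood Ratio Test of Degree Correction in Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a network calls for an ordinary or a degree-corrected stochastic block model can be decided by a likelihood ratio in which both likelihoods are summed over the unknown block assignments. Yan et al. (2014) proposed a Gaussian null distribution for this statistic, assuming that the two models concentrate on the same assignment and that node degrees are independent. We remove both assumptions and determine when the conclusion is true. If all blocks have the same expected degree, the Gaussian limit holds with a corrected variance, even at constant degree and even when the blocks are undetectable. If the expected degrees differ, the statistic is biased upwards, and we find the order of the bias up to an additive logarithm. The Gaussian calibration is then valid if and only if $2J\rho-\log n+\log\log n\to\infty$, where $n$ is the number of nodes, $\rho$ is the scale of the degrees and $J$ is an explicit Chernoff exponent. Below this threshold, and in particular at constant degree, the test rejects a true null hypothesis with probability tending to one. We also give a conservative critical value that is valid on both sides of the threshold.

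## 1. Introduction

Networks are often summarized by sorting their nodes into a few communities. The stochastic block model (Holland et al., 1983) makes this a statistical problem by letting the expected number of edges between two nodes depend on their communities alone. Its degree-corrected version (Karrer and Newman, 2011) gives every node a parameter of its own, so that hubs and peripheral nodes can share a community. The two models can divide the same graph very differently, and an analyst has to choose between them.

Yan et al. (2014) proposed to choose by the log-likelihood ratio $\Lambda$, with each likelihood summed over all block assignments and then maximized. They saw that $\chi^2$ theory fails in sparse graphs, and replaced it by a Gaussian law with explicit mean and variance. Their derivation assumes that both posteriors concentrate on the same assignment, and that the degrees are independent. The first assumption is false whenever the mean degree is bounded, since a positive fraction of the nodes is then isolated. Their simulations nevertheless agreed with the Gaussian law.

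Later rigorous work has concerned denser graphs or other statistics. Bickel et al. (2013) reduce the summed likelihood of the ordinary model to the complete-data likelihood when degrees grow faster than $\log n$, and Wang and Bickel (2017) study likelihood ratios for the number of blocks at polylogarithmic degree. Du and Tang (2021) give a spectral test of degree correction, again for degrees above $\log n$. The goodness-of-fit tests of Lei (2016) and Zhang and Amini (2020) start from consistent estimates of the blocks. Mukherjee and Sen (2017) find detection thresholds for degree corrections in two balanced blocks, and T. Yan et al. (2023) prove Wilks theorems for node parameters in models without latent blocks. More recently, Papamichalis and Ruane (2026) compare Bayesian evidences for degree correction within a community, and Yanchenko et al. (2026) select network models by universal inference. As far as we know, the null distribution of $\Lambda$ itself has not been established for two or more blocks.

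We analyze $\Lambda$ directly, and find that recoverability of the blocks is not the deciding property. With equal expected degrees, $\Lambda$ is Gaussian whether or not the blocks can be detected (Theorem 2). With unequal expected degrees, the proposed mean is too small, and the error is of order $n$ when degrees are bounded (Theorem 3). Matching upper and lower bounds on this error give a necessary and sufficient condition for the Gaussian calibration (Theorem 4). The proofs of the theorems are in the Appendix.

## 2. Poisson Stochastic Block Models

We use the multigraph models of Karrer and Newman (2011). A graph on $n$ nodes is a symmetric matrix $a$, where $a_{uv}$ counts the edges between $u$ and $v$ and $a_{uu}$ is twice the number of loops at $u$. The degrees are $d_u=\sum_v a_{uv}$, the number of edges is $m$, and $\bar d=2m/n$.

The number of blocks $k\ge2$ is fixed. For an assignment $g\in\{1,\dots,k\}^n$, let $n_r$ be the size of block $r$, and put
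$$m_{rs}=\sum_{u,v:\,g_u=r,\,g_v=s}a_{uv},\qquad \kappa_r=\sum_s m_{rs},\qquad \bar d_r=\kappa_r/n_r .$$
The *type* of $(a,g)$ is the list of the $n_r$ and $m_{rs}$. We set $0\log0=0$ and $0/0=0$.

### 2.1. The Ordinary Model

The labels $G_u$ are independent with law $\gamma$. Given $G=g$, the edge counts of the graph $A$ are independent and Poisson, with mean $\omega_{g_ug_v}$ between distinct nodes and $\omega_{g_ug_u}/2$ for loops. Write $L_0(g)$ for the maximum of the complete-data likelihood $P(a,g;\gamma,\omega)$. It is attained at $\gamma_r=n_r/n$ and $\omega_{rs}=m_{rs}/(n_rn_s)$.

Throughout, $(A,G)$ is drawn from such a model, denoted $P_0$. We assume that $\gamma$ is fixed and positive. The matrix $\omega$ may vary with $n$, but its entries are bounded, and the expected degrees $\mu_r=n\sum_s\gamma_s\omega_{rs}$ are bounded away from zero. Chebyshev's inequality then gives, for the true blocks,
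$$n_r=n\gamma_r\{1+O_p(n^{-1/2})\},\qquad \bar d_r=\mu_r\{1+O_p(n^{-1/2})\}.\tag{1}$$
We abbreviate "with probability tending to one" to *whp*. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

### 2.2. The Degree-Corrected Model

Here each mean is multiplied by $\theta_u\theta_v$, where $\theta_u\ge0$. With $\Theta_r=\sum_{u:g_u=r}\theta_u$, and omitting a factor that depends only on $a$,
$$P(a,g;\gamma,\omega,\theta)\propto\prod_r\gamma_r^{n_r}\prod_u\theta_u^{d_u}\prod_{r,s}\omega_{rs}^{m_{rs}/2}e^{-\Theta_r\Theta_s\omega_{rs}/2}.\tag{2}$$
Equivalently, one draws the $m_{rs}$ first, and then attaches each edge end in block $r$ independently to node $u$ with probability $\theta_u/\Theta_r$. Given $g$ and the type, the degree vectors of the blocks are therefore independent multinomials.

The maximum $L_1(g)$ of the likelihood is attained at $\theta_u=d_u$, $\gamma_r=n_r/n$ and $\omega_{rs}=m_{rs}/(\kappa_r\kappa_s)$. Up to a term that depends only on $a$,
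$$\log L_1(g)=\sum_r n_r\log\frac{n_r}{n}+\frac12\sum_{r,s}m_{rs}\log\frac{m_{rs}}{\kappa_r\kappa_s}.\tag{3}$$
The complete-data log-likelihood ratio is
$$\Lambda_c(g)=\log\frac{L_1(g)}{L_0(g)}=\sum_u d_u\log\frac{d_u}{\bar d_{g_u}} .$$
By the log-sum inequality, merging blocks cannot decrease $\Lambda_c$. In particular, for every $g$,
$$\Lambda_c(g)\le T:=\sum_u d_u\log(d_u/\bar d).\tag{4}$$

## 3. Summing over Block Assignments

Let $M_0$ and $M_1$ be the suprema of $\sum_gP(a,g)$ over the ordinary and the degree-corrected model, and let $Z_i=\sum_gL_i(g)$. We have $m\le n^3$ whp. Such graphs admit at most $\tau=(n+1)^k(2n^3+1)^{k^2}$ types, and $\log\tau=O(\log n)$.

**Lemma 1.** *If $m\le n^3$, then $Z_i/\tau\le M_i\le Z_i$ for $i=0,1$.*

*Proof.* The upper bound is immediate. Some type contributes at least $Z_i/\tau$ to $Z_i$, and all assignments of that type share the maximizing parameters given in §2. ∎

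The $n$ extra parameters cost nothing here, because $\theta=d$ is optimal for every $g$ at once. Yan et al. impose the constraint $\Theta_r=n_r$, which depends on $g$. In a sum over $g$ one may either leave $\theta$ free or rescale it separately in each term, using equal weights in a block where $\theta$ vanishes. Lemma 1 holds under both readings, and we use no other property of $M_1$.

**Lemma 2.** *Suppose that $\sum_gP_0(a,g)e^{X(a,g)}\le Z_1(a)$ for every $a$. Then whp*
$$\log(M_1/M_0)\ge X(A,G)-C\log n .$$

*Proof.* Over all pairs $(a,g)$ of one type, the values $L_0$ are probabilities under a single model. Hence $\sum_{a:\,m\le n^3}Z_0(a)\le\tau$, and Markov's inequality gives $Z_0\le n\tau P_0(A)$ whp. The hypothesis gives $E\{e^{X(A,G)}P_0(A)/Z_1\}\le1$, so $Z_1\ge P_0(A)e^{X(A,G)}/n$ whp. Now apply Lemma 1. ∎

Counting types and comparing likelihoods by Markov's inequality are standard in universal coding (Grünwald, 2007), and Cerqueira et al. (2023) use coding methods to estimate $k$ in the degree-corrected model. Lemma 2 also uses the fact that $G$ is a draw from the true posterior, the Nishimori property emphasized by Decelle et al. (2011).

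## 4. Model Selection

The test statistic is $\Lambda=\log(M_1/M_0)$. The concentration assumption of Yan et al. replaces it by $\Lambda_c(G)$, and we denote the error by
$$\Delta=\Lambda-\Lambda_c(G).$$
For $X\sim\mathrm{Poi}(\mu)$ they define
$$f(\mu)=E(X\log X)-\mu\log\mu,\qquad v(\mu)=\operatorname{var}\{X\log X-(1+\log\mu)X\},$$
and propose a Gaussian law with mean $\sum_rn_rf(\mu_r)+O(1)$ and variance $n\sum_r\gamma_rv(\mu_r)$. We shall also need
$$w(\mu)=v(\mu)-\mu f'(\mu)^2 .$$
With $n_r$ and $\bar d_r$ computed from $G$, put
$$\zeta_n=\frac{\Lambda-\sum_rn_rf(\bar d_r)}{\{\sum_rn_rw(\bar d_r)\}^{1/2}} .$$
By the *Gaussian calibration* we mean the statement $\zeta_n\Rightarrow N(0,1)$. By (1) and (A1) below, this centering is within $O_p(\sqrt n)$ of theirs. When the degrees diverge, the difference is $o_p(\sqrt n)$ and $w/v\to1$, so the statement is equivalent to theirs.

The complete-data version is essentially the central limit theorem of Morris (1975) for sparse multinomials.

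**Proposition 1.** *If $\Lambda$ is replaced by $\Lambda_c(G)$, then $\zeta_n\Rightarrow N(0,1)$. The convergence also holds, in probability, conditionally on $G$ and the type of $(A,G)$.*

What remains is to decide whether $\Delta=o_p(\sqrt n)$.

### 4.1. Bounds on the Log Likelihood Ratio

**Theorem 1.** *Under every block model $P_0$ as in §2.1, whp*
$$-C\log n\le\Delta\le n\log k+C\log n,\qquad \Lambda\le T+C\log n .$$
*The test that rejects when $\Lambda>n(1+\log k)$ has type I error tending to zero.*

Thus the Gaussian calibration can fail only by rejecting too often. The term $n\log k$ cannot be improved; see §5.

### 4.2. Equal Expected Degrees

When the blocks share an expected degree, $\Lambda_c(G)$ is close to $T$, and Theorem 1 traps $\Lambda$ between them.

**Theorem 2.** *Suppose that $\mu_1=\dots=\mu_k=\mu=o(\sqrt n)$. Then $\Lambda=T+O_p(\mu+\log n)$, and*
$$\frac{\Lambda-nf(\bar d)}{\{nw(\bar d)\}^{1/2}}\Rightarrow N(0,1).$$
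*If $\mu$ is constant, then also*
$$n^{-1/2}\{\Lambda-nf(\mu)\}\Rightarrow N\{0,\;v(\mu)+\mu f'(\mu)^2\}.$$

Nothing is assumed about the strength of the communities. The theorem covers overfitted $k$, and it covers the regime in which no estimate of the blocks beats guessing (Mossel et al., 2015). The critical value needs only the mean degree.

The variance $v(\mu)$ lies midway between the correct values for known and for estimated $\mu$. Each pair of degrees has correlation only $O(1/n)$, but there are of order $n^2$ pairs, so the dependence contributes at leading order.

### 4.3. Unequal Expected Degrees

Now let $\omega=\rho S/n$, where $c\le\rho=\rho_n\le n$ and $S$ is a fixed symmetric matrix with positive entries and distinct rows. Put
$$\sigma_r=\sum_j\gamma_jS_{rj},\qquad p_{rj}=\gamma_jS_{rj}/\sigma_r .$$
Then $\mu_r=\rho\sigma_r$, and the *profile* $p_r$ describes where the edges of block $r$ lead. Define
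$$c_{rs}(t)=\sum_jp_{rj}^{1-t}p_{sj}^{\,t},\qquad J_{rs}=\sigma_r\Big\{1-\min_{0\le t\le1}c_{rs}(t)\Big\},\qquad J=\min_{r,s:\ \sigma_r\ne\sigma_s}J_{rs},$$
with $J=\infty$ if all $\sigma_r$ are equal. We have $J=0$ exactly when two blocks share a profile.

**Theorem 3.** *(a) If $\rho$ has a finite limit, then, with the limiting $\mu_r$ and $\pi_0=\sum_r\gamma_re^{-\mu_r}$,*
$$\Delta\ge n\sum_r\gamma_re^{-\mu_r}\log\frac{e^{-\mu_r}}{\pi_0}-o_p(n).$$
*The sum is positive unless all $\mu_r$ are equal.*

*(b) If $\rho\to\infty$ and $\mathcal R$ is a set of at least two blocks with a common profile, then, with $\gamma(\mathcal R)=\sum_{r\in\mathcal R}\gamma_r$,*
$$\Delta\ge n\sum_{r\in\mathcal R}\gamma_r\log\frac{\gamma(\mathcal R)}{\gamma_r}-o_p(n).$$

*(c) If $\rho\to\infty$ and $J>0$, put $\beta_n=n\rho^{-1/2}e^{-J\rho}$. Then $\Delta\ge c\beta_n-C\log n$ whp, and $\Delta=O_p(\beta_n+\log n)$.*

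The mechanism is as follows. The ordinary model uses the degree of a node as evidence about its label. The degree-corrected model absorbs the degree into $\theta_u$, so it regards more labels as plausible, and its sum over assignments collects extra terms. Nodes that it confuses between blocks of different expected degree number about $\beta_n$.

The exponent $J_{rs}$ is $\sigma_r$ times the Chernoff–Hellinger divergence of Abbe and Sandon (2015), applied to normalized profiles. The factor $\rho^{-1/2}$ is of the kind found by Bahadur and Ranga Rao (1960) and, for block models, by Zhou and Li (2018). Arts (2026) gives a sufficient condition, with a different constant, for the degree-corrected profile likelihood to recover the blocks exactly.

Comparing $\Delta$ with $\sqrt n$ gives our main result.

**Theorem 4.** *Let $x_n=2J\rho-\log n+\log\log n$. Then*
$$\zeta_n\Rightarrow N(0,1)\quad\text{if and only if}\quad x_n\to\infty .$$
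*If $x_n\not\to\infty$, the upper limit of the type I error of the one-sided Gaussian test exceeds its nominal level. If $x_n\to-\infty$, the type I error tends to one.*

## 5. Results on Particular Networks

The simulations of Yan et al. use two symmetric blocks, so Theorem 2 applies. It explains the agreement they observed at mean degree 3, where the posterior is far from concentrated. The correction to the variance is numerically small. At $\mu=1$, for instance, $\mu f'(\mu)^2\approx0.002$ while $v(\mu)\approx0.34$.

For an asymmetric example, take $\gamma=(2/3,1/3)$ and
$$S=\begin{pmatrix}3(1-x)/2&3x\\3x&6(1-x)\end{pmatrix},\qquad0<x<1 .$$
The expected degrees are $\rho$ and $2\rho$, the profiles are $(1-x,x)$ and $(x,1-x)$, and $J=1-2\sqrt{x(1-x)}$. If $\rho=1$, then $\Delta>0.023n$ whp for every $x$. If $x=0.1$, the Gaussian calibration holds exactly when $\rho-1.25(\log n-\log\log n)\to\infty$. If $x=1/2$ it fails at every density, although the degrees alone reveal all labels once $\rho\gg\log n$. Exact recovery is therefore neither necessary nor sufficient.

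If $S$ has rank one, $\gamma$ is uniform and $\rho\to\infty$, then Theorems 1 and 3(b) give $\Delta=n\log k+o_p(n)$. So the upper bound of Theorem 1 is attained.

For the political blogs of Adamic and Glance (2005), Yan et al. report $\Lambda=8883$ with $n=1222$ and $k=2$. The asymptotic critical value of Theorem 1 is about $2069$, so their rejection of the ordinary model does not rest on equal expected degrees.

Finally, when $n\omega$ is bounded, Theorems 2 and 3(a) also hold for simple graphs with Bernoulli edges, with $\Lambda$ still computed from (2). The Bernoulli law of $(A,G)$ has density at most $\exp\{(m+n/2)\max\omega_{rs}\}=O_p(1)$ with respect to $P_0$, so all bounds in probability transfer. The limit laws transfer because the two graphs can be coupled to differ in $O_p(1)$ edges, each of which changes $T-nf(\bar d)$ by $O(\log n)$.

## 6. Conclusion

The Gaussian test of Yan et al. is valid in sparse graphs with equal expected degrees, after a correction to its variance, and needs no recovery of the blocks. With unequal expected degrees it requires degrees of logarithmic order, and Theorem 4 gives the exact requirement.

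Below that threshold we have found the order of the bias and a valid conservative critical value. We have not found the limiting distribution there, which would be needed for a test of exact asymptotic size. Our results also concern the exact likelihood ratio, and leave open the accuracy of its approximation by belief propagation.

## Appendix. The Log Likelihood Ratio under the Null Model

### A.1. Proof of Proposition 1

Let $X\sim\mathrm{Poi}(\lambda)$ with $\lambda\ge c$. Put $\xi=(X-\lambda)/\sqrt\lambda$ and $\varphi=X\log(X/\lambda)-X+\lambda$. Then $f=E\varphi$ and $v=\operatorname{var}\varphi$, and differentiation gives $\lambda f'(\lambda)=\operatorname{cov}(\varphi,X)$. So $w$ is the residual variance of $\varphi$ after regression on $X$, and is positive.

Writing $\varphi=\lambda\{(1+y)\log(1+y)-y\}$ with $y=\xi/\sqrt\lambda$ gives
$$0\le\varphi\le\xi^2,\qquad\varphi=\xi^2/2-\xi^3/(6\sqrt\lambda)+O(\xi^4/\lambda).$$
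Each moment of $\xi$ is bounded, $E\xi^3=\lambda^{-1/2}$ and $E\xi^4=3+1/\lambda$. Hence, as $\lambda\to\infty$,
$$f(\lambda),\ v(\lambda),\ w(\lambda)\to\tfrac12,\qquad f'(\lambda)=O(\lambda^{-3/2}).\tag{A1}$$
In particular $w$ is bounded above and away from zero. The variable $\psi=\{\varphi-f(\lambda)-f'(\lambda)(X-\lambda)\}/\sqrt{w(\lambda)}$ is standardized, is uncorrelated with $\xi$, and has bounded fourth moment.

Given $G$ and the type, the blocks are independent, so it suffices to treat one. It has $N\to\infty$ nodes and total degree $K=N\lambda$, and by (1) we may assume $c\le\lambda\le N^2$. Its degrees are $N$ independent copies of $X$ conditioned to sum to $K$, and its standardized contribution to $\Lambda_c$ is $N^{-1/2}\sum\psi_i$.

We use bivariate characteristic functions, as in Quine and Robinson (1984). By Fourier inversion and Stirling's formula, the conditional characteristic function at $t$ is
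$$\frac{1+o(1)}{\sqrt{2\pi}}\int_{|z|\le\pi\sqrt K}\chi(z)^N\,dz,\qquad\chi(z)=E\exp\{i(t\psi+z\xi)/\sqrt N\}.$$
Pointwise, $\chi(z)^N\to e^{-(t^2+z^2)/2}$. On the range of integration, $|Ee^{iz\xi/\sqrt N}|\le e^{-2z^2/(\pi^2N)}$ and $|E\psi e^{iz\xi/\sqrt N}|\le|z|/\sqrt N$. Expanding $e^{it\psi/\sqrt N}$ therefore gives
$$|\chi(z)|\le e^{-2z^2/(\pi^2N)}+\min\{|t|/\sqrt N,\ (|tz|+t^2/2)/N\}.$$
For $|z|\le\sqrt N$ this bounds $|\chi|^N$ by the integrable function $\exp(-z^2/\pi^2+|tz|+t^2/2)$. On the rest of the range, whose length is polynomial in $N$, $|\chi|$ is bounded away from one. By dominated convergence the limit is $e^{-t^2/2}$. ∎

### A.2. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Since $P_0(a,g)\le L_0(g)$, Lemma 2 applies to $X=\Lambda_c(g)$ and gives the lower bound on $\Delta$. By (4), $Z_1\le e^TZ_0$, so Lemma 1 gives $\Lambda\le T+\log\tau$.

For the upper bound on $\Delta$, put $\nu(x)=e^{-x}x^x/x!$, which lies between $1/(e\sqrt{x+1})$ and $1$, and put $\nu(d)=\prod_u\nu(d_u)$. Given $g$ and a type compatible with $d$, the multinomial description in §2.2 shows that the degree sequence $d$ has conditional probability
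$$\frac{\nu(d)}{\prod_r\nu(\kappa_r)}\ \text{ if }\theta=d,\qquad\frac{\nu(d)e^{-\Lambda_c(g)}}{\prod_r\nu(\kappa_r)}\ \text{ if }\theta\equiv1.\tag{A2}$$

Fix $d$ with $m\le n^3$. Over all pairs $(a,g)$ with degree sequence $d$ and a given type, the values $L_1$ are probabilities under a single model with $\theta=d$. Their sum is therefore at most the first expression in (A2). Summing over types,
$$\sum_{a\text{ with degrees }d}Z_1(a)\le n^C\nu(d).$$
Multiply by $P_0(d)/\nu(d)$, sum over $d$, and apply Markov's inequality. For the observed degree sequence, whp
$$Z_1/P_0(A)\le n^{C+1}\nu(d)/P_0(d).$$

The type of $(A,G)$ has $P_0$-probability at least $1/(n\tau)$ whp. Given the type, $G$ is uniform on at most $k^n$ assignments. The second expression in (A2) now gives
$$P_0(d)\ge(n\tau)^{-1}k^{-n}\nu(d)e^{-\Lambda_c(G)}.$$
As $\Lambda\le\log\{Z_1/P_0(A)\}$, the upper bound follows.

Finally, Jensen's inequality gives $f(\lambda)=\lambda E\log\{(X+1)/\lambda\}\le\lambda\log(1+1/\lambda)$. With (A1) this shows that $\sup f<1$. Proposition 1 gives $\Lambda_c(G)\le n\sup f+O_p(\sqrt n)$, which proves the claim about the test. ∎

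*Proof of Theorem 2.* By (1) and $\log y\le y-1$,
$$0\le T-\Lambda_c(G)=\sum_rn_r\bar d_r\log\frac{\bar d_r}{\bar d}\le\sum_rn_r\frac{(\bar d_r-\bar d)^2}{\bar d}=O_p(\mu).\tag{A3}$$
By Theorem 1, both $\Lambda-T$ and $\Delta$ are $O_p(\mu+\log n)=o_p(\sqrt n)$.

Since $\sum_rn_r(\bar d_r-\bar d)=0$, there are $\lambda_r$ between $\bar d_r$ and $\bar d$ such that
$$\sum_rn_rf(\bar d_r)-nf(\bar d)=\sum_rn_r(\bar d_r-\bar d)\{f'(\lambda_r)-f'(\bar d)\}.$$
This is $o_p(\sqrt n)$ by (1), because $\lambda f'(\lambda)$ is continuous and vanishes at infinity. Also $w(\bar d_r)/w(\bar d)\to1$ in probability. Proposition 1 gives the first limit.

Now let $\mu$ be constant. Given $G$, the number of edges is Poisson with mean
$$\frac12\sum_{r,s}n_rn_s\omega_{rs}=\frac{n\mu}2+\frac12\sum_{r,s}(n_r-n\gamma_r)(n_s-n\gamma_s)\omega_{rs}=\frac{n\mu}2+O_p(1).$$
Hence $\sqrt n(\bar d-\mu)\Rightarrow N(0,2\mu)$. As $\bar d$ is a function of the type, the conditional form of Proposition 1 makes the two limits independent. The total variance is $w+2\mu f'^2=v+\mu f'^2$. ∎

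### A.3. Proof of Theorem 3(a) and (b)

In case (a), let $\mathcal R$ be the set of all labels and $U$ the set of isolated nodes. In case (b), let $U=\{u:g_u\in\mathcal R\}$. Write $g'\sim g$ if $g'$ agrees with $g$ outside $U$ and takes values in $\mathcal R$ on $U$. This is an equivalence relation, and $U$ is constant on each class.

With $\omega$ at its true value, $\sup_\theta P(a\mid g;\omega,\theta)$ is also constant on each class. In case (a) this holds because the best $\theta_u$ for an isolated node is zero. In case (b) the rows of $\omega$ indexed by $\mathcal R$ are proportional, so a change of label within $\mathcal R$ can be absorbed into $\theta_u$. The choice $\theta_u=d_u/\bar d_{g_u}$ shows that the supremum is at least $P_0(a\mid g)e^{\Lambda_c(g)}$. Thus, for $g'\sim g$,
$$L_1(g')\ge P_0(a,g)e^{\Lambda_c(g)}\prod_{u\in U}\gamma_{g'_u}/\gamma_{g_u}.$$

Let $q_u$ be a probability vector on $\mathcal R$ that depends only on $d_u$. The product $\prod_{u\in U}q_u(g_u)$ sums to one over each class, so
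$$Z_1=\sum_g\prod_{u\in U}q_u(g_u)\sum_{g'\sim g}L_1(g')\ge\sum_gP_0(a,g)e^{\Lambda_c(g)}\prod_{u\in U}\frac{q_u(g_u)\gamma(\mathcal R)}{\gamma_{g_u}} .$$
By Lemma 2, whp
$$\Delta\ge\sum_{u\in U}\log\frac{q_u(G_u)\gamma(\mathcal R)}{\gamma_{G_u}}-C\log n .$$

In case (a), take $q_u(r)=\gamma_re^{-\mu_r}/\pi_0$. Given $G$, the indicators of isolation have covariances $O(1/n)$, so block $r$ contains $n\gamma_re^{-\mu_r}+o_p(n)$ isolated nodes. This gives the bound. Positivity follows from strict convexity of $y\log y$.

In case (b), let $q_u$ put mass $1-\epsilon$ on the $r\in\mathcal R$ whose $\mu_r$ is nearest to $d_u$, and spread the rest evenly over the other labels in $\mathcal R$. The $\sigma_r$ for $r\in\mathcal R$ are distinct, because the rows of $S$ are. By Chebyshev's and Markov's inequalities, the nearest label is correct for all but $o_p(n)$ nodes of $U$. Now let $\epsilon\to0$. ∎

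### A.4. Preliminaries for Theorem 3(c)

In §§A.4–A.6 we assume $\rho\to\infty$ and $J>0$, so all profiles are distinct. For $r\ne s$, the function $c_{rs}$ is strictly convex and equals one at $0$ and $1$. It has a unique minimizer $t_{rs}\in(0,1)$.

**Comparing assignments.** Put $W_{rs}=S_{rs}/(\sigma_r\sigma_s)$, so that $W_{sj}/W_{rj}=p_{sj}/p_{rj}$, and put
$$H(g)=\frac12\sum_{u,v}a_{uv}\log W_{g_ug_v}.$$
Call $g$ *$\epsilon$-regular* if $n_r\ge n\gamma_r/2$ and $|m_{rs}/(n\rho)-\gamma_r\gamma_sS_{rs}|\le\epsilon$ for all $r,s$.

**Lemma 3.** *There are constants $\epsilon_0,C_0>0$ such that, if $\epsilon\le\epsilon_0$ and $g,g'$ are $\epsilon$-regular,*
$$\Big|\log\frac{L_1(g')}{L_1(g)}-H(g')+H(g)\Big|\le C_0\sum_{u:\,g_u\ne g'_u}(1+\epsilon d_u).$$

*Proof.* Differentiate (3) along the segment joining the two types. The first sum changes by at most a constant for each relabelled node. The increments $\dot m_{rs}$ are symmetric and sum to zero, and on the segment $m_{rs}/(\kappa_r\kappa_s)=W_{rs}\{1+O(\epsilon)\}/(n\rho)$. So the second term of (3) has derivative
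$$\frac12\sum_{r,s}\dot m_{rs}\log\frac{m_{rs}}{\kappa_r\kappa_s}=H(g')-H(g)+O(\epsilon)\sum_{r,s}|\dot m_{rs}| .$$
The last sum is at most four times the total degree of the relabelled nodes. ∎

Write $V(g)=\sum_{u:\,g_u\ne G_u}d_u$. For the true assignment, $m_{rs}/(n\rho)=\gamma_r\gamma_sS_{rs}+O_p(n^{-1/2})$, and passing from $G$ to $g$ changes each $m_{rs}$ by at most $2V(g)$. So if $\rho=O(\log n)$, then whp
$$\text{every $g$ with $V(g)\le n/4$ and all $n_r\ge n\gamma_r/2$ is $\rho^{-1}$-regular.}\tag{A4}$$

**A single node.** Suppose $\rho=O(\log n)$. Then $\max_j|n_j/n-\gamma_j|\le1/\rho$ whp, and we condition on such a $G$. For $u$ in block $r$, let $X_j$ count the edges from $u$ to other nodes of block $j$. These counts are independent and Poisson, with means $\rho\sigma_rp_{rj}+O(1)$.

Fix $s\ne r$, and put $t=t_{rs}$, $y_j=\log(p_{sj}/p_{rj})$ and $Y_u=\sum_jy_jX_j$. Then
$$Ee^{tY_u}=e^{-J_{rs}\rho+O(1)}.\tag{A5}$$
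Under the law tilted by $e^{tY_u}$, the $X_j$ are independent and Poisson with means $\rho\sigma_rp_{rj}^{1-t}p_{sj}^t+O(1)$. There $Y_u$ has mean $\rho\sigma_rc_{rs}'(t)+O(1)=O(1)$ and variance of order $\rho$. It is a sum of $\lceil\rho\rceil$ independent, identically distributed terms with bounded third absolute moment. By the Berry–Esseen theorem, its distribution function is within $O(\rho^{-1/2})$ of the Gaussian one with the same mean and variance. All of this remains true if the $y_j$ are perturbed by $O(1/\rho)$.

### A.5. The Upper Bound in Theorem 3(c)

**Step 1: distant assignments.** This is the consistency argument of Bickel and Chen (2009) and Zhao et al. (2012). Let $F_{rj}=n^{-1}\#\{u:g_u=r,\,G_u=j\}$ and $\Gamma=\operatorname{diag}(\gamma)$. Given $G$, each $m_{rs}(g)$ is a Poisson variable or twice one, with mean $n\rho(FSF^\top)_{rs}$. A deviation of $\epsilon n\rho$ has probability at most $2e^{-c\epsilon^2n\rho}$ for small $\epsilon$. A union bound over the $k^n$ assignments gives
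$$\max_{g,r,s}|m_{rs}(g)/(n\rho)-(FSF^\top)_{rs}|=o_p(1).\tag{A6}$$

For a nonnegative matrix, let $I$ be the mutual information of the joint law proportional to it. The second term of (3) equals $mI\{(m_{rs})\}-m\log2m$, and the first lies in $[-n\log k,0]$.

Suppose that $F$ has column sums $\gamma$. Let $(\alpha_1,\alpha_2)$ have law proportional to $\Gamma S\Gamma$, and pass the two labels independently through the channel $F_{rj}/\gamma_j$ to obtain $(\alpha_1',\alpha_2')$. By data processing,
$$I(FSF^\top)=I(\alpha_1';\alpha_2')\le I(\alpha_1';\alpha_2)\le I(\alpha_1;\alpha_2)=I(\Gamma S\Gamma).$$
Equality in the second inequality forces $p_i=p_j$ whenever $F_{ri}F_{rj}>0$. Since the profiles are distinct, each row of $F$ then has at most one nonzero entry, and $F$ is $\Gamma$ with its rows permuted.

Fix $\eta>0$, and let $\mathcal N$ be the set of assignments within Hamming distance $\eta n$ of $G$. By compactness and (A6), whp every $g$ with no label permutation in $\mathcal N$ satisfies $L_1(g)\le k^ne^{-cn\rho}L_1(G)$. Hence whp
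$$Z_1\le(k!+1)\sum_{g\in\mathcal N}L_1(g).\tag{A7}$$
For small $\eta$, (A6) also shows that whp every $g\in\mathcal N$ is $C\eta$-regular, with $C$ independent of $\eta$.

**Step 2: clusters of errors.** We use a Peierls argument. A *cluster* is a set $B$ of at most $\eta n$ nodes, connected in $A$, together with labels $h_u\ne G_u$ for $u\in B$. It *contains an $(r,s)$ error* if $(G_u,h_u)=(r,s)$ for some $u\in B$. Extend $h$ by $G$ outside $B$, and put
$$Q_\epsilon(B)=\exp\Big\{H(h)-H(G)+C_0\sum_{u\in B}(1+\epsilon d_u)\Big\}.$$
The errors of any $g\in\mathcal N$ split into connected components, each a cluster. No edge joins two of them, so their contributions to $H(g)-H(G)$ add.

Let $\delta>0$ be the minimum of $\sigma_{r'}\{1-c_{r's'}(t_{rs})\}$ over $r\ne s$ and $r'\ne s'$; thus $\delta\le J_{rs}$. We claim that there is $\epsilon_1\in(0,\epsilon_0]$ such that, if $\eta\le\epsilon_1$ and $\max_j|n_j/n-\gamma_j|\le\epsilon_1$,
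$$E\Big[\sum_B\log\{1+Q_{\epsilon_1}(B)\}\,\Big|\,G\Big]\le ne^{-(J_{rs}-\delta)\rho}\big(C\rho e^{-3\delta\rho/4}\big)^\ell,\tag{A8}$$
where the sum is over clusters of $\ell$ nodes containing an $(r,s)$ error.

To prove this, take $t=t_{rs}$ and use $\log(1+Q)\le Q^t/t$. Fix a set $B$ and its labels. Then $Q_{\epsilon_1}(B)^t$ is $e^{tC_0\ell}$ times a product over the edges and loops meeting $B$, in which an edge $uv$ contributes the bounded factor
$$z_{uv}=(W_{h_uh_v}/W_{G_uG_v})^t\exp\{tC_0\epsilon_1(1_{u\in B}+1_{v\in B})\}.$$
The indicator that $B$ is connected is at most the sum, over its $\ell^{\ell-2}$ spanning trees, of the product of the $A_{uv}$ along the tree. For $N\sim\mathrm{Poi}(\lambda)$ we have $Ez^N=e^{\lambda(z-1)}$ and $E(Nz^N)=\lambda ze^{\lambda(z-1)}$. Writing $\lambda_{uv}$ for the Poisson means,
$$E\{1_{B\text{ connected}}\,Q_{\epsilon_1}(B)^t\mid G\}\le e^{C_0\ell}\ell^{\ell-2}(C\rho/n)^{\ell-1}\exp\sum_{u\le v}\lambda_{uv}(z_{uv}-1).$$

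Pairs inside $B$ contribute at most $C\ell^2\rho/n\le C\epsilon_1\rho\ell$ to the exponent. For each $u\in B$, the pairs with $v\notin B$ contribute at most
$$-\rho\sigma_{G_u}\{1-c_{G_uh_u}(t)\}+C\epsilon_1\rho .$$
These constants do not depend on $\epsilon_1\le1$. The exponent is thus at most $-\rho\{J_{rs}+\delta(\ell-1)\}+C\epsilon_1\rho\ell$. Choose $\epsilon_1$ with $C\epsilon_1\le\delta/4$. There are at most $(nk)^\ell/\ell!$ labelled sets, and $\ell^{\ell-2}\le e^\ell\ell!$. This proves (A8).

**Step 3: the errors have small total degree.** Fix $\eta\le\epsilon_1$ so small that whp all $g\in\mathcal N$ are $\epsilon_1/2$-regular. Lemma 3 gives
$$L_1(g)\,e^{C_0\epsilon_1V(g)/2}\le L_1(G)\prod_BQ_{\epsilon_1}(B),$$
with the product over the error components of $g$. An assignment is determined by its error components. So summing over $g$, and summing (A8) over $\ell,r,s$, gives
$$\sum_{g\in\mathcal N}L_1(g)e^{C_0\epsilon_1V(g)/2}\le L_1(G)\prod_{\text{all }B}\{1+Q_{\epsilon_1}(B)\}=L_1(G)\exp\{O_p(ne^{-\delta\rho/2})\}.\tag{A9}$$

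If $\rho\ge(2/\delta)\log n$, the last exponent is $O_p(1)$. As $L_1(G)\le Z_0e^{\Lambda_c(G)}$, (A7) and Lemma 1 then give $\Delta\le O_p(\log n)$, as required.

Assume from now on that $\rho<(2/\delta)\log n$. The last exponent in (A9) is $o_p(n)$, so whp the assignments in $\mathcal N$ with $V(g)>n/4$ contribute at most $L_1(G)$ to (A7). Let $\mathcal N'$ be the rest of $\mathcal N$. Then whp
$$Z_1\le2(k!+1)\sum_{g\in\mathcal N'}L_1(g),$$
and by (A4) every member of $\mathcal N'$ is $\rho^{-1}$-regular.

**Step 4: errors between different expected degrees.** Call a cluster *crossing* if it contains an $(r,s)$ error with $\sigma_r\ne\sigma_s$. For $g\in\mathcal N'$, let $g^\circ\in\mathcal N'$ be obtained by resetting its crossing components to $G$. Lemma 3 gives $L_1(g)\le L_1(g^\circ)\prod_BQ_{1/\rho}(B)$, with the product over those components.

Let $\bar G$ be the partition obtained from $G$ by merging blocks of equal expected degree. Every $g^\circ$ refines $\bar G$, so $L_1(g^\circ)\le L_0(g^\circ)e^{\Lambda_c(\bar G)}$. Since $g$ is determined by $g^\circ$ and its crossing components,
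$$\sum_{g\in\mathcal N'}L_1(g)\le Z_0\,e^{\Lambda_c(\bar G)}\prod_{B\text{ crossing}}\{1+Q_{1/\rho}(B)\}.$$
Applying (A3) within each merged block gives $\Lambda_c(\bar G)-\Lambda_c(G)=O_p(\rho)=O_p(\log n)$. By Lemma 1,
$$\Delta\le\sum_{B\text{ crossing}}\log\{1+Q_{1/\rho}(B)\}+O_p(\log n).$$

We bound the conditional expectation of this sum given $G$. For large $n$ we have $Q_{1/\rho}\le Q_{\epsilon_1}$. By (A8), clusters with $\ell\ge2$ contribute at most $Cn\rho^2e^{-J\rho-\delta\rho/2}=o(\beta_n)$.

For a single node $u$ with an $(r,s)$ error, $\log Q_{1/\rho}\le Y'+C(1+A_{uu})$, where $Y'=\sum_j(y_j+C_0/\rho)X_j$. By §A.4, under the law tilted by $e^{tY'}$, the variable $Y'$ falls in any unit interval with probability $O(\rho^{-1/2})$. Also $e^{-ty}\log(1+e^y)\le Ce^{-c|y|}$, because $0<t<1$. With (A5) this gives, for every real $z$,
$$E\log(1+e^{Y'+z})\le Ce^{tz}\rho^{-1/2}e^{-J_{rs}\rho}.$$
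The loop count is independent of $Y'$ and has bounded exponential moments. Crossing single nodes therefore contribute $O(\beta_n)$ in all. Markov's inequality completes the proof. ∎

### A.6. The Lower Bound in Theorem 3(c)

If $\beta_n\le\log n$, Theorem 1 suffices. So assume $\beta_n>\log n$, which forces $J<\infty$ and $\rho=O(\log n)$. Let $(r,s)$ attain $J$. Since $\min c_{rs}=\min c_{sr}<1$, we have $\sigma_r<\sigma_s$. Fix $\sigma'$ with
$$\sigma_rc_{rs}(t_{rs})<\sigma'<\sigma_r .$$
Put $b=C_0(1+\sigma')+1$, and let $b'$ be a large constant chosen below.

**An involution.** For any $(a,g)$, let $\mathcal S$ be the set of nodes with $g_u\in\{r,s\}$ and $d_u\le\sigma'\rho$, and let $Y_u=\sum_{v\ne u}a_{uv}y_{g_v}$. Call $u\in\mathcal S$ a *candidate* if $a_{uu}=0$ and $b\le Y_u\le b+b'$. Let $U$ be the set of candidates with no neighbour in $\mathcal S$, and let $\Phi g$ be obtained by exchanging the labels $r$ and $s$ on $U$.

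The exchange alters neither $\mathcal S$ nor the value $Y_u$ at any node without neighbours in $\mathcal S$. It therefore leaves $U$ unchanged, and $\Phi$ is an involution. Hence $Z_1=\sum_gL_1(\Phi g)$, and Lemma 2 applies to $X=\log\{L_1(\Phi g)/P_0(a,g)\}$. As $P_0(A,G)\le L_0(G)$, whp
$$\Delta\ge\log\{L_1(\Phi G)/L_1(G)\}-C\log n.\tag{A10}$$

**Candidates in block $r$.** Condition on $G$ as in §A.4, and let $\alpha$ be the probability that a given node of block $r$ is a candidate. If $b'$ is large enough, the Berry–Esseen bound gives the event $b\le Y_u\le b+b'$ tilted probability at least $\rho^{-1/2}$ for large $n$. Under the tilt, $\sum_jX_j$ is Poisson with mean $\rho\sigma_rc_{rs}(t_{rs})+O(1)$, so it exceeds $\sigma'\rho$ with probability at most $e^{-c\rho}$. Loops are independent of the $X_j$ and have vanishing probability. Undoing the tilt with (A5) gives
$$c\rho^{-1/2}e^{-J\rho}\le\alpha\le Ce^{-J\rho}.$$

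Given $A_{uv}=i$, the remaining edges at $u$ are independent of those at $v$. For $i\ge1$, Markov's inequality for $e^{tY_u}$ shows that a node $u$ of block $r$ is then a candidate with probability at most $C^ie^{-J\rho}$. Since $\sigma'<\sigma_r<\sigma_s$, the node $v$ is then in $\mathcal S$ with probability at most $e^{-c\rho}$. Moreover $\sum_{i\ge1}C^{2i}\Pr(A_{uv}=i)=O(\rho/n)$.

It follows that two nodes $u,v$ of block $r$ are both candidates with probability at most
$$\alpha^2/\Pr(A_{uv}=0)+C(\rho/n)e^{-2J\rho}=\{1+o(1)\}\alpha^2 .$$
As $n\alpha\to\infty$, Chebyshev's inequality shows that block $r$ whp contains at least $n_r\alpha/2\ge c\beta_n$ candidates. The expected number of them with a neighbour in $\mathcal S$ is at most $Cn\rho e^{-(J+c)\rho}=o(\beta_n)$. So the number $N_r$ of nodes of $U$ in block $r$ is whp at least $c\beta_n$.

**Candidates in block $s$.** Consider a vector of edge counts that makes a node a candidate. The ratio of its probability in block $s$ to its probability in block $r$ is at most
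$$Ce^{b+b'}(\sigma_s/\sigma_r)^{\sigma_r\rho}e^{-(\sigma_s-\sigma_r)\rho}\le Ce^{-c\rho}.$$
So the number $N_s$ of nodes of $U$ in block $s$ has expectation at most $Cne^{-(J+c)\rho}=o(\beta_n)$.

**The gain.** Since $E|\mathcal S|\le ne^{-c\rho}$, both $|U|$ and $V(\Phi G)$ are $o_p(n)$. By (A4), Lemma 3 applies whp to $G$ and $\Phi G$ with $\epsilon=1/\rho$, and its error is at most $b-1$ for each node of $U$. No edge has both ends in $U$. Moving a node from $r$ to $s$ therefore raises $H$ by at least $b$, while the reverse move lowers it by at most $b+b'$. Thus whp
$$\log\{L_1(\Phi G)/L_1(G)\}\ge N_r-(2b+b')N_s\ge c\beta_n,$$
and (A10) completes the proof. ∎

### A.7. Proof of Theorem 4

By Proposition 1, $\zeta_n$ is an asymptotically standard normal variable plus $\Delta/s_n$, where $c\sqrt n\le s_n\le C\sqrt n$ whp. It suffices to consider subsequences along which $\rho$ and $x_n$ have limits, possibly infinite.

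If $J=\infty$, then $x_n=\infty$. Here $\Delta=O_p(\log n)$, by (A3) and Theorem 1 when $\rho$ is bounded and by Theorem 3(c) otherwise. So $\zeta_n\Rightarrow N(0,1)$.

If $J=0$, or if $J<\infty$ and $\rho$ is bounded, then $x_n\to-\infty$. Theorem 3(a) or (b) gives $\Delta\ge cn$ whp, so $\zeta_n\to\infty$ in probability.

In the remaining case, $0<J<\infty$ and $\rho\to\infty$, we have
$$\log(n/\beta_n^2)=2J\rho-\log n+\log\rho .$$
This differs from $x_n$ by $O(1)$ when $1/(4J)\le\rho/\log n\le1/J$. Outside that range, both quantities diverge with the same sign. Theorem 3(c) now covers the three possible limits.

- If $x_n\to\infty$, then $\Delta=o_p(\sqrt n)$, and $\zeta_n\Rightarrow N(0,1)$.
- If $x_n$ has a finite limit, then $\Delta\ge c\sqrt n$ whp. The lower limit of every upper tail probability of $\zeta_n$ then strictly exceeds the standard normal one.
- If $x_n\to-\infty$, then $\Delta/\sqrt n\to\infty$, and hence $\zeta_n\to\infty$, in probability. ∎

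## References

Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609.

Adamic, L. A. and Glance, N. (2005). The political blogosphere and the 2004 U.S. election: divided they blog. *Proc. 3rd Int. Workshop on Link Discovery*, 36–43.

Arts, L. (2026). A threshold constant for exact community recovery in the degree-corrected Poisson stochastic block model. arXiv:2609.15793.

Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. *Ann. Math. Statist.* **31**, 1015–1027.

Bickel, P. J. and Chen, A. (2009). A nonparametric view of network models and Newman–Girvan and other modularities. *Proc. Natl. Acad. Sci.* **106**, 21068–21073.

Bickel, P., Choi, D., Chang, X. and Zhang, H. (2013). Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. *Ann. Statist.* **41**, 1922–1943.

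Cerqueira, A., Gallo, S., Leonardi, F. and Vera, C. (2023). Consistent model selection for the degree corrected stochastic blockmodel. arXiv:2302.03734.

Decelle, A., Krzakala, F., Moore, C. and Zdeborová, L. (2011). Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E* **84**, 066106.

Du, X. and Tang, M. (2021). Hypothesis testing for equality of latent positions in random graphs. arXiv:2105.10838.

Grünwald, P. D. (2007). *The Minimum Description Length Principle*. MIT Press.

Holland, P. W., Laskey, K. B. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. *Social Networks* **5**, 109–137.

Karrer, B. and Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. *Phys. Rev. E* **83**, 016107.

Lei, J. (2016). A goodness-of-fit test for stochastic block models. *Ann. Statist.* **44**, 401–424.

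Morris, C. (1975). Central limit theorems for multinomial sums. *Ann. Statist.* **3**, 165–188.

Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* **162**, 431–461.

Mukherjee, R. and Sen, S. (2017). Testing degree corrections in stochastic block models. arXiv:1705.07527.

Papamichalis, M. and Ruane, R. (2026). Evidence thresholds of collapsed structured block models. arXiv:2601.02828.

Quine, M. P. and Robinson, J. (1984). Normal approximations to sums of scores based on occupancy numbers. *Ann. Probab.* **12**, 794–804.

Wang, Y. X. R. and Bickel, P. J. (2017). Likelihood-based model selection for stochastic block models. *Ann. Statist.* **45**, 500–528.

Yan, T., Li, Y., Xu, J., Yang, Y. and Zhu, J. (2023). Likelihood ratio tests in random graph models with increasing dimensions. arXiv:2311.05806.

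Yan, X., Shalizi, C. R., Jensen, J. E., Krzakala, F., Moore, C., Zdeborová, L., Zhang, P. and Zhu, Y. (2014). Model selection for degree-corrected block models. *J. Stat. Mech.*, P05007. arXiv:1207.3994.

Yanchenko, E., Williams, J. P. and Martin, R. (2026). Universal inference for model selection on networks. arXiv:2606.30981.

Zhang, L. and Amini, A. A. (2020). Adjusted chi-square test for degree-corrected block models. arXiv:2012.15047.

Zhao, Y., Levina, E. and Zhu, J. (2012). Consistency of community detection in networks under degree-corrected stochastic block models. *Ann. Statist.* **40**, 2266–2292.

Zhou, Z. and Li, P. (2018). Non-asymptotic Chernoff lower bound and its application to community detection in stochastic block model. arXiv:1812.11269.
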